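# The Worst-Case Overshoot of Adaptive Linearized Alternating Direction Multiplier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive linearized ADMM chooses its proximal weight from Rayleigh quotients of the constraint matrix $B$. A floor on the weight starts at $\delta_{\min}$ and is multiplied by $\eta$ whenever the weight rises. We ask how far the iterates can move away from the solutions before this safeguard takes effect. For every deterministic rule driven by Rayleigh quotients, we construct linear programs on which each sustained rise of the weight multiplies the squared error by nearly the same factor. For the growing floor with a sufficiently high cap, the worst-case growth of the error is $\kappa^{\frac14\log_\eta\kappa+O(1)}$, where $\kappa=\|B^TB\|/\delta_{\min}$. The best constant in the ergodic $O(1/K)$ feasibility rate has the same order. With the cap proposed by Wang, the method can diverge exponentially.

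**Keywords:** linearized ADMM, adaptive step size, quasi-Fejér monotonicity, lower bounds.

## 1 Introduction

Consider the two-block convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.\tag{1}$$
Here $\theta_1,\theta_2$ are finite convex functions, $X,Y$ are closed convex sets, and $A,B$ have full column rank. We assume that the Lagrangian has a saddle point $(x^*,y^*,\lambda^*)$, and write
$$L=\|B^TB\|,\qquad R(d)=\|Bd\|^2/\|d\|^2.$$

Linearizing the penalty in the second subproblem of ADMM [2] gives
$$\begin{cases}
x^{k+1}=\arg\min_{x\in X}\{\theta_1(x)-(\lambda^k)^TAx+\frac{\beta_k}2\|Ax+By^k-b\|^2\},\\
\tilde\lambda^k=\lambda^k-\beta_k(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min_{y\in Y}\{\theta_2(y)-(\tilde\lambda^k)^TBy+\frac{\beta_k\delta_k}2\|y-y^k\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta_k(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{2}$$
For constant parameters, He, Ma and Yuan [3] proved convergence when $\delta>0.75L$ and showed that $0.75$ cannot be lowered.

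Wang [1] fixes $\beta$, starts $\delta_k$ at a Barzilai–Borwein estimate [4], and enlarges it until $d^k=y^{k+1}-y^k$ satisfies
$$d^k=0\quad\text{or}\quad\delta_k>cR(d^k).\tag{3}$$
Here $c>1$ is the constant $1/(2\varepsilon)$ of [1]. Every rise of $\delta_k$ also raises a floor on the later weights. This safeguard comes from the variable-stepsize Bregman method [5, 6, 7], which linearizes an objective term. Its purpose is to make the weights eventually nonincreasing, so that the analysis can start from that moment. A directional test for the penalty term also appears in [8].

There are two other standard ways to adapt safely. One requires summable relative changes of the parameters [9, 10]. The other keeps the ratio of the dual and primal steps fixed, as in [11] and the recent method ALiA [12].

Eventual monotonicity leaves a question open: *how much can the error grow before the weights settle?* The quasi-Fejér argument bounds the growth of the squared error by the product of all rises of the weight. This looks pessimistic, since the weights are produced by feedback from the iterates. We know of no earlier lower bound for this growth. We prove three results.

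1. Against **every** deterministic rule driven by Rayleigh quotients, a linear program can turn sustained changes of the step ratio into growth of the error, with arbitrarily small loss (Theorem 3.1). Hence the two standard devices are necessary in the sense of Corollary 3.1.
2. For the growing floor, the worst-case growth is quasi-polynomial in $L/\delta_{\min}$, and we determine the leading exponent (Theorem 3.2).
3. The cap on the floor has a sharp threshold at $cL$ (Theorems 3.2 and 3.3). The cap in [1] is $L$, so Theorem 3.4 of [1] is false as stated.

Pumping energy into an oscillator by switching a parameter is classical [13]. Our chain of transfers on separated time scales is similar in spirit to that of Tao [14]. The difficulty here is to make an arbitrary feedback rule do the switching at the right moments.

Section 2 collects the tools, and Section 3 proves the results. Section 4 evaluates the bounds, and Section 5 concludes.

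## 2 Preliminaries

### 2.1 The basic inequality and the overshoot

Put $\omega_k=\beta_k^2\delta_k$, the ratio of the dual step to the primal step. Fix an initial value $\omega_{-1}>0$ and let
$$V_k=\omega_{k-1}\|y^k-y^*\|^2+\|\lambda^k-\lambda^*\|^2,\qquad\Delta\lambda^k=\lambda^{k+1}-\lambda^k.$$
The next estimate is essentially Lemma 3.4 of [1].

**Lemma 2.1.** If (3) holds, then
$$V_{k+1}\le\max\Big\{1,\frac{\omega_k}{\omega_{k-1}}\Big\}V_k-(1-c^{-1/2})\big(\omega_k\|d^k\|^2+\|\Delta\lambda^k\|^2\big).\tag{4}$$

*Proof.* Adding the variational inequalities of the subproblems and of the saddle point gives
$$(\tilde\lambda^k-\lambda^*)^T(Ax^{k+1}+By^{k+1}-b)\ge\beta_k\delta_k(d^k)^T(y^{k+1}-y^*).$$
Since $\tilde\lambda^k=\lambda^{k+1}+\beta_kBd^k$, this reads
$$\omega_k(d^k)^T(y^{k+1}-y^*)+(\Delta\lambda^k)^T(\lambda^{k+1}-\lambda^*)\le-\beta_k(\Delta\lambda^k)^TBd^k.$$
By (3), the right side is at most $\frac12c^{-1/2}(\omega_k\|d^k\|^2+\|\Delta\lambda^k\|^2)$. Now apply $2(u-v)^Tu=\|u\|^2-\|v\|^2+\|u-v\|^2$ on the left. ∎

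We define the **overshoot** of a method by
$$\mathcal A=\sup\frac{\|\lambda^K-\lambda^*\|}{\sqrt{V_0}}.$$
The supremum runs over all problems (1) with $\|B^TB\|=L$, all saddle points, all initial points with $V_0>0$, and all $K\ge0$. Constant parameters with $\delta>L$ give $\mathcal A=1$.

For fixed $\beta$, the averages of iterates $1,\dots,K$ satisfy $A\bar x^K+B\bar y^K-b=(\lambda^0-\lambda^K)/(\beta K)$. Thus the best constant $C$ in
$$\|A\bar x^K+B\bar y^K-b\|\le\frac{C\sqrt{V_0}}{\beta K}\tag{5}$$
satisfies $\mathcal A-1\le C\le\mathcal A+1$.

### 2.2 A class of test problems

Write $P_Y$ for the projection onto $Y$, $[\cdot]_+$ for the positive part, $e_i$ for the unit vectors, and $\mathbf 1$ for their sum. Given $G\succ0$ and $W$ with $W^TW\preceq G$, take
$$\theta_1=0,\quad A=-I,\quad B=\begin{pmatrix}W\\(G-W^TW)^{1/2}\end{pmatrix},\quad b=\begin{pmatrix}b_0\\0\end{pmatrix}.\tag{6}$$
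Let the upper block of $x$ be nonnegative and the lower block free. Then the constraint is $Wy\ge b_0$, while $B^TB=G$.

We have $x^{k+1}=P_X(By^k-b-\lambda^k/\beta_k)$, so the lower block of $\tilde\lambda^k$ vanishes. The upper blocks $\mu^k$ of $\lambda^k$ and $p^k$ of $\tilde\lambda^k$ obey
$$p^k=[\mu^k+\beta_k(b_0-Wy^k)]_+,\qquad\mu^{k+1}=p^k-\beta_kWd^k.\tag{7}$$
If $\theta_2=0$, then $y^{k+1}=P_Y(y^k+W^Tp^k/(\beta_k\delta_k))$. Fixing the upper block of $x$ at zero instead gives the constraint $Wy=b_0$ and removes the positive part in (7).

In these problems $W$ determines the motion, and $G$ determines the quotients that the method observes.

## 3 Algorithms and overshoot analysis

### 3.1 Adaptive rules

A **Rayleigh rule** is a deterministic procedure of the following kind. In iteration $k$ it chooses $\beta_k$, tries finitely many weights, and accepts the last as $\delta_k$. For each trial step $d$ it receives the answer $R(d)$, or is told that $d=0$. It may use $k$, $L$ and all earlier answers. We require that it is defined for every sequence of answers and that its penalties and trial weights stay in a fixed compact subset of $(0,\infty)$. No continuity is assumed.

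Our main example is the method of [1], with the cap made a parameter and the stopping test omitted.

> **Algorithm 1.**
>
> **Step 0.** Choose $\tau,\eta,c>1$, $\beta>0$, $0<\delta_{\min}\le0.75L$ and a cap $\bar\delta\in[L,\tau cL]$. Put $\ell_j=\min\{\eta^j\delta_{\min},\bar\delta\}$. Set $\delta_0=\delta_{-1}=0.75L$ and $j=k=0$.
>
> **Step 1.** Compute (2) with $\beta_k=\beta$.
>
> **Step 2.** If (3) fails, multiply $\delta_k$ by $\tau$ and return to Step 1.
>
> **Step 3.** If $\delta_k>\delta_{k-1}$ (a *rise*), increase $j$ by one.
>
> **Step 4.** Let $h_{k+1}=R(d^k)$, or $h_{k+1}=\delta_k$ if $d^k=0$. Set $\delta_{k+1}=\max\{h_{k+1},\ell_j\}$, increase $k$ by one, and return to Step 1.

The choice in [1] is $\bar\delta=L$. For Algorithm 1 we take $\omega_{-1}=\beta^2\delta_{-1}$.

### 3.2 A lower bound for every rule

In our construction a block of variables moves out along the diagonal of a cube and returns close to its edges. The two motions have different Rayleigh quotients, so the rule treats them with different step ratios. For $a>0$ and $0<\rho\le\frac12$, put
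$$\mathcal K=\{z\in\mathbb R^n:0\le z_1\le\dots\le z_n\},\quad g=(1,\rho,\dots,\rho^{n-2},0)^T,\quad\phi_a(t)=[a\mathbf 1-tg]_+.$$
The polygonal path $\phi_a$ runs from $a\mathbf 1$ to $ae_n$. Its corners are at $t=a\rho^{1-i}$, $1\le i<n$.

**Lemma 3.1.** Let $r,r'\in(0,L)$. For all large $n$, and then all small $\rho$, there is a matrix $0\prec G\prec LI$ such that $d^TGd/\|d\|^2$ equals $r$ for $d=\mathbf 1$ and equals $r'$ for every nonzero chord
$$d=\phi_a(t')-\phi_a(t),\qquad a>0,\quad 0\le t<t'\le t+a.$$

*Proof.* Let $U$ have columns $u_i=\sum_{l=i}^{n-1}\rho^{l-i}e_l$ for $i<n$, and $u_n=e_n$. The $i$th edge of the path is parallel to $u_i$. The corners are at least $a$ apart in $t$, so each chord above lies in some $\operatorname{span}\{u_i,u_{i+1}\}$.

Let $\Pi$ be the cyclic shift, and put
$$E=\mathbf 1\mathbf 1^T-I-\Pi-\Pi^T,\qquad Q=U^{-T}EU^{-1},\qquad G=r'I+\frac{(r-r')n}{\mathbf 1^TQ\mathbf 1}\,Q.$$
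Since $u_i^TQu_l=E_{il}=0$ for $|i-l|\le1$, both quotients are as claimed.

The matrix $E$ has eigenvalue $n-3$ on $\mathbf 1$, and its other eigenvalues lie in $[-3,1]$. As $\rho\to0$ we have $Q\to E$. The limit of $G$ therefore has one eigenvalue $r$, and all the others lie within $3L/(n-3)$ of $r'$. ∎

Fix $f\in\mathbb R^n$ with positive, strictly decreasing coordinates and $\mathbf 1^Tf=1$.

**Lemma 3.2.**

(a) If $F\le0$, then $P_{\mathcal K}(F)=0$.

(b) If $F$ has positive decreasing coordinates and $z\ge0$, then $P_{\mathcal K}(z\mathbf 1+F)=(z+\mathbf 1^TF/n)\mathbf 1$.

(c) If $t,t'\ge0$, then $P_{\mathcal K}(\phi_a(t)-t'g)=\phi_a(t+t')$.

*Proof.* In (a) and (c), the projection onto the nonnegative orthant already lies in $\mathcal K$. In (b), the residual is orthogonal to $\mathbf 1$. By Chebyshev's sum inequality, it has nonpositive inner product with every element of $\mathcal K$. ∎

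**Theorem 3.1.** Fix a Rayleigh rule, levels $r_1,\dots,r_{2m}\in(0,L)$, and $\gamma\in(0,1)$. There are a linear feasibility problem (1) with $\|B^TB\|=L$ and unique multiplier $\lambda^*=0$, an initial point with $(x^0,y^0)$ optimal and $\lambda^0\ne0$, and times $0=T_0<\dots<T_{2m}$ with gaps at least two, such that:

(i) every trial in *run* $i$, meaning the iterations $T_{i-1}\le k<T_i$, has quotient exactly $r_i$;

(ii) the multipliers satisfy
$$\|\lambda^{T_{2m}}\|^2\ge\gamma\,\|\lambda^0\|^2\prod_{j=1}^m\frac{\underline\omega_{2j}}{\overline\omega_{2j-1}}.\tag{8}$$

Here $\underline\omega_i$ and $\overline\omega_i$ are the lower and upper limits of the sequence $\omega_k$ that the rule would produce if run $i$ never ended.

*Proof.* Choose $n$ and $\rho$ so that $(1-2/n)^m>\gamma$ and Lemma 3.1 gives a matrix $G_j$ for each pair $(r_{2j-1},r_{2j})$. Use (6) with
$$\theta_2=0,\qquad y=(y_1,\dots,y_{m+1})\in\mathcal K^{m+1},\qquad G=\operatorname{diag}(G_1,\dots,G_m,LI).$$
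The rows of $Wy\ge b_0$ are
$$\begin{aligned}
(\mathrm C_j)&\qquad\epsilon_{j+1}f^Ty_{j+1}-s_jg^Ty_j\ge0,&&0\le j\le m,\\
(\mathrm H_j)&\qquad-\epsilon_j^{1/2}f^Ty_j\ge-\epsilon_j^{1/4},&&1\le j\le m+1.
\end{aligned}$$
Terms containing $s_0$ or $s_{m+1}$ are absent. Row $\mathrm C_j$ carries energy from block $j$ to block $j+1$. Row $\mathrm H_j$ holds block $j$ at zero until its turn. Denote the corresponding components of $p^k$ by $p_j^k$ and $q_j^k$. Then
$$y_j^{k+1}=P_{\mathcal K}\Big(y_j^k+\frac{F_j^k}{\beta_k\delta_k}\Big),\qquad F_j^k=(\epsilon_jp_{j-1}^k-\epsilon_j^{1/2}q_j^k)f-s_jp_j^kg.\tag{9}$$

Start from $y^0=0$ and $x^0=-b$. The initial multiplier is $1$ for $\mathrm C_0$, is specified below for the rows $\mathrm H_j$, and is zero elsewhere.

At first all parameters are zero. We make them positive in the order $\epsilon_1,s_1,\epsilon_2,\dots,s_m,\epsilon_{m+1}$, keeping them small enough that $W^TW\prec G$. Implied constants may depend on earlier choices, but not on the parameter being chosen.

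The induction hypothesis, after $s_j$ has been chosen, has three parts:

- Statement (i) holds before $T_{2j}$.
- At time $T_{2j}$ we have $y_i=a_ie_n$ with $a_i>0$ for $i\le j$, and $p_j=P_j>0$.
- At that time the rows $\mathrm C_i$ for $i<j$ and $\mathrm H_i$ for $i\le j$ are satisfied, and their components of $p$ vanish.

For $j=0$ this holds with $P_0=1$. By (7), (9) and Lemma 3.2(c), it implies that blocks $1,\dots,j$ never move again, whatever happens to $p_j\ge0$. Assume the hypothesis for $j-1$. Write $T=T_{2j-2}$, $\epsilon=\epsilon_j$ and $s=s_j$.

*Step 1: waiting.* The answers before $T$ determine $\beta_0,\dots,\beta_T$. Give $\mathrm H_j$ the initial multiplier $\epsilon^{1/4}\sum_{i=0}^T\beta_i$. While $y_j=0$ and $k\le T$, (7) gives
$$q_j^k=\epsilon^{1/4}\sum_{i=k+1}^T\beta_i.$$
Hence $F_j^k\le0$ for all $k<T$ if $\epsilon$ is small. By Lemma 3.2(a), block $j$ stays at zero in all those trials. The earlier motion and answers are unchanged, and $q_j^T=0$.

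*Step 2: moving out.* Keep $s=0$. From $T$ on, use the parameters that the rule produces under the constant answer $r_{2j-1}$. They do not depend on $\epsilon$. While $q_j=0$, Lemma 3.2(b) gives $y_j^k=z^k\mathbf 1$. Writing $p^k$ for $p_{j-1}^k$, we have
$$z^{k+1}=z^k+\frac{\epsilon p^k}{n\beta_k\delta_k},\qquad p^{k+1}=\big[p^k-\epsilon\beta_{k+1}z^{k+1}-\epsilon\beta_k(z^{k+1}-z^k)\big]_+.\tag{10}$$

Thus $p^k$ is nonincreasing and $z^k=O(\epsilon(k-T))$. For a small constant $c_0$, we have $p^k\ge P_{j-1}/2$ during the first $c_0/\epsilon$ steps. After that, $z^k$ exceeds a positive constant, so $p^k$ loses at least a fixed multiple of $\epsilon$ per step until it vanishes. It first vanishes at a time $S=T+\Theta(1/\epsilon)$, and $a:=z^S=\Theta(1)$.

Since $\epsilon^{1/2}a\ll\epsilon^{1/4}$, (7) keeps $q_j=0$ up to time $S$. Every trial step for $T\le k<S$ is a positive multiple of $\mathbf 1$ in block $j$. The rule therefore does receive the assumed answers. Put $T_{2j-1}=S$.

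If the positive part is removed from (10), each $p^k$ becomes a polynomial in $\epsilon$ with value $P_{j-1}\ne0$ at zero. By excluding countably many values of $\epsilon$, we ensure that the argument of the positive part defining $p^S$ is strictly negative.

*Step 3: returning.* Now take $s>0$ small. Nothing changes up to time $T$, because $y_j=0$ and $p_j=0$ there. With the parameters of Step 2, the iterates up to $S$ are continuous in $s$. The finitely many vectors $F_j^k$, $T\le k<S$, thus remain positive and decreasing. By Lemma 3.2(b), the answers and the rule's choices remain exactly the same. By strictness we still have $p_{j-1}^S=q_j^S=0$. Moreover,
$$y_j^S=a_j\mathbf 1,\qquad a_j\to a\ \text{ as }s\to0,\qquad0<p_j^S=O(s).$$

From $S$ on, use the parameters produced under the constant answer $r_{2j}$. They do not depend on $s$. While $p_{j-1}=q_j=0$, Lemma 3.2(c) gives $y_j^k=\phi_{a_j}(t_k)$ with $t_S=0$. Now writing $p^k$ for $p_j^k$, we have
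$$t_{k+1}=t_k+\frac{sp^k}{\beta_k\delta_k},\qquad p^{k+1}=(1-O(s^2))\,p^k+s\beta_{k+1}g^Ty_j^{k+1}.$$

Hence $0<p^k=O(s(k-S+1))$. For a small constant $c_1$, we have $g^Ty_j^k\ge a/2$ during the first $c_1/s$ steps, so $p^k$ reaches a positive constant. It retains half of that value over any further $O(1/s)$ steps. Therefore $t_k$ first reaches or passes the last corner at a time $T_{2j}=S+\Theta(1/s)$, and $p^k=O(1)$ until then.

All trial increments of $t_k$ in this period are positive and $O(s)$. By Lemma 3.1 every answer is $r_{2j}$, as assumed. Also $f_na_j\le f^Ty_j^k\le a_j$, so $\mathrm C_{j-1}$ and $\mathrm H_j$ hold with a margin independent of $s$. Since $d^k=O(s)$, (7) keeps $p_{j-1}=q_j=0$. This proves the induction hypothesis for $j$.

*Step 4: the gain.* In each of the two phases, one row acts on block $j$, through the vector $v=\epsilon f$ or $v=-sg$. Let $\mu^k,p^k$ denote the components for that row. Since $p^k>0$ during the phase, (7) gives
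$$\mu^{k+1}=\mu^k-\beta_kv^Ty_j^{k+1},\qquad\mu^k=p^k+O(\|v\|).$$
The residual of a projection onto a cone is orthogonal to the projected point. So (9) gives
$$p^kv^Ty_j^{k+1}=\beta_k\delta_k(y_j^{k+1})^T(y_j^{k+1}-y_j^k).$$
Consequently,
$$(\mu^{k+1})^2-(\mu^k)^2=-\omega_k\big(\|y_j^{k+1}\|^2-\|y_j^k\|^2\big)+O(\|v\|^2).\tag{11}$$

Sum (11) over the $O(1/\|v\|)$ steps of a phase. The error terms contribute $o(1)$, and so does any fixed number of initial terms.

In Step 2, $\|y_j\|^2$ increases from $0$ to $na^2$, and $\mu$ goes from $P_{j-1}$ to $O(\epsilon)$. In Step 3, $\|y_j\|^2$ decreases from $na_j^2$ to $a_j^2$, and $\mu$ goes from $O(s)$ to $P_j$. Hence, as $\epsilon\to0$ and as $s\to0$ respectively,
$$na^2\ge(1-o(1))\frac{P_{j-1}^2}{\overline\omega_{2j-1}},\qquad P_j^2\ge(1-o(1))\,\underline\omega_{2j}(n-1)a^2.$$
Choosing first $\epsilon$ and then $s$ small gives
$$P_j^2\ge\Big(1-\frac2n\Big)\frac{\underline\omega_{2j}}{\overline\omega_{2j-1}}\,P_{j-1}^2.$$

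Finally, choose $\epsilon_{m+1}$ as in Step 1. One component of $\lambda^{T_{2m}}$ equals $P_m$, and $\|\lambda^0\|$ can be kept arbitrarily close to $1$. This proves (8).

For small $t>0$, the point with all $y_j=te_n$ satisfies every row strictly. Thus some solution has $x\in\operatorname{int}X$, which forces $\lambda^*=0$. ∎

Since $V_0=\|\lambda^0\|^2$ for the saddle point $(x^0,y^0,0)$, inequality (8) bounds $\mathcal A^2$ from below.

**Corollary 3.1.**

(a) Suppose that a Rayleigh rule forgets its past: for each $r\in(0,L)$, $\omega_k\to\Omega(r)$ whenever the answers are eventually equal to $r$. Then $\mathcal A<\infty$ only if $\Omega$ is constant.

(b) Given numbers $\chi_k\ge0$, change the first trial in Step 4 of Algorithm 1 to $\max\{h_{k+1},\delta_{\min},\delta_k/(1+\chi_k)\}$. Then $\mathcal A<\infty$ if and only if $\sum_k\chi_k<\infty$.

*Proof.* (a) If $\Omega(r')>\Omega(r)$, alternate the levels $r,r'$ in Theorem 3.1 and let $m\to\infty$.

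(b) The weights are bounded, and
$$\prod_{k<K}\max\Big\{1,\frac{\delta_k}{\delta_{k-1}}\Big\}=\frac{\delta_{K-1}}{\delta_{-1}}\prod_{k<K}\max\Big\{1,\frac{\delta_{k-1}}{\delta_k}\Big\}\le\frac{\delta_{K-1}}{\delta_{-1}}\prod_k(1+\chi_k).$$
So summability suffices by (4). If the sum diverges, alternate levels $r<\delta_{\min}/c<r'<L$. Under the answer $r$ the weights tend to $\delta_{\min}$, and under $r'$ they exceed $cr'$. Thus $\mathcal A^2\ge(cr'/\delta_{\min})^m$ for every $m$. ∎

### 3.3 The cost of the growing floor

**Theorem 3.2.** Let $\bar\delta>cL$. Then Algorithm 1 converges to a saddle point on every problem (1). Put $\kappa=L/\delta_{\min}$, $m=\lfloor\log_\eta(\kappa/\tau)\rfloor$ and $J=\lfloor\log_\tau c\rfloor+1$. Then
$$\prod_{0\le j<m}\frac{\tau^{J-1}\kappa}{\eta^j}\ \le\ \mathcal A^2\ \le\ \prod_{j\ge0}\max\Big\{1,\frac{\tau c\kappa}{\eta^j}\Big\}.\tag{12}$$
In particular, for fixed $\tau,\eta,c$ and $\kappa\to\infty$,
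$$\ln\mathcal A=\frac{(\ln\kappa)^2}{4\ln\eta}+O(\ln\kappa).$$

*Proof.* A rejected weight is at most $cL$, so all weights lie in $[\delta_{\min},\tau cL]$. Group the rises into maximal strings of consecutive iterations.

Suppose that a string starts at iteration $k$, after $j$ earlier rises. Then $\delta_{k-1}\ge\ell_j$. If $\ell_j=\bar\delta$, the first trial of iteration $k$ would be accepted and would not exceed $\delta_{k-1}$, a contradiction. Hence $\ell_j=\eta^j\delta_{\min}<\bar\delta$. The ratios of successive weights in the string therefore multiply to at most $\tau c\kappa\eta^{-j}$. Different strings have different $j$, so (4) gives the upper bound.

Once the floor and the weight are at least $\bar\delta$, no further rise occurs. So there are finitely many rises, and $V_k$ is eventually nonincreasing for every saddle point. By (4), $d^k\to0$ and $\Delta\lambda^k\to0$. The iterates are bounded, since $A$ has full column rank. Passing to the limit in the optimality conditions of (2) shows that any cluster point is a saddle point. For that point $V_k\to0$, and $x^k$ converges by the last line of (2).

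For the lower bound, apply Theorem 3.1 with odd levels below $\delta_{\min}/c$. Let $r_{2j}$ be the number of the form $\tau^i\ell_{j-1}$ in $[L/\tau,L)$. For $1\le j\le m$ we have $\ell_j\le L/\tau\le r_{2j}$.

Inductively, run $2j-1$ contains no rise, and its weight is $\ell_{j-1}$ from its second iteration on. The first iteration of run $2j$ backtracks from $\ell_{j-1}$ to $\tau^Jr_{2j}$, and the floor becomes $\ell_j$. Each later iteration of that run starts at $r_{2j}$ and again stops at $\tau^Jr_{2j}$, so it is not a rise. Therefore
$$\frac{\underline\omega_{2j}}{\overline\omega_{2j-1}}=\frac{\tau^Jr_{2j}}{\ell_{j-1}}\ge\frac{\tau^{J-1}\kappa}{\eta^{j-1}}.$$
Let $\gamma\to1$ in (8). Taking logarithms in (12) gives the last assertion. ∎

### 3.4 Divergence below the critical cap

The bound on the total increase of the weights that follows Theorem 3.2 of [1] presumes that rises stop when the floor reaches its cap. They need not stop if $\bar\delta<cL$.

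**Lemma 3.3.** Let $D_l$ have period $2N$, with $D_l=\tau\bar\delta$ for $1\le l\le N$ and $D_l=\bar\delta$ for $N<l\le2N$. For infinitely many $N$ there are positive $s_1,s_2=O(1/N)$ and solutions $\xi^{(i)}$ on $\mathbb Z$ of
$$\xi_l=(1-s_i^2/D_l)(2\xi_{l-1}-\xi_{l-2})\tag{13}$$
with the following properties:

- $\xi^{(1)}_l>0$ for $1\le l\le2N$, and $\xi^{(2)}_l>0$ for $-N<l\le N$;
- $\xi^{(i)}_{l+2N}=-\nu_i\xi^{(i)}_l$ for all $l$, where $\nu_1>1$ and $\nu_2>0$.

*Proof.* Start from $\xi_0=-1$, $\xi_1=1$, and write $s_1=\sigma/N$. Equation (13) is equivalent to
$$\xi_l-2\xi_{l-1}+\xi_{l-2}=-\frac{s_1^2}{D_l-s_1^2}\,\xi_l.$$
This is an Euler scheme for
$$\psi''=-\sigma^2\psi/D,\qquad\psi(0)=0,\quad\psi'(0)=1,$$
where $D=\tau\bar\delta$ on $(0,1)$ and $D=\bar\delta$ on $(1,2)$. Thus $\xi_l/(2N)$ and $(\xi_{l+1}-\xi_l)/2$ differ from $\psi(l/N)$ and $\psi'(l/N)$ by $O(1/N)$, uniformly for $0\le l\le2N$ and bounded $\sigma$.

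Increase $\sigma$ from zero until one of the positive numbers $\xi_2,\dots,\xi_{2N},\ \xi_{2N}+\xi_{2N+1}$ first vanishes. For large $N$ this happens at a bounded value $\sigma_N$, because $\psi$ changes sign in $(0,1)$ when $\sigma$ is large. A first zero $\xi_l=0$ with $l\le2N$ would give $\xi_{l+1}<0$, which is impossible at $\sigma_N$. Hence $\xi_{2N+1}=-\xi_{2N}<0$. This gives the periodicity relation with $\nu_1=\xi_{2N}$.

Pass to a subsequence on which $\sigma_N$ converges. In the limit $\psi\ge0$, $\psi(2)=0$ and $\nu_1\to-\psi'(2)$. It follows that $\sigma>0$ and $\psi(1)>0$. The quantity $\psi'^2+\sigma^2\psi^2/D$ is constant on each half of the interval, so
$$\psi'(2)^2=1+\frac{\sigma^2\psi(1)^2}{\bar\delta}\Big(1-\frac1\tau\Big)>1.$$
Thus $\nu_1>1$ for large $N$ in the subsequence. The same shooting argument, started from $\xi_{-N}=-1$ and $\xi_{1-N}=1$, gives $s_2$ and $\xi^{(2)}$. ∎

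**Theorem 3.3.** Let $L\le\bar\delta<cL$, with any admissible values of the other parameters. There are a linear program (1) with $\|B^TB\|=L$ and a unique saddle point, and an initial point, for which Algorithm 1 satisfies $\limsup_k\|\lambda^k\|^{1/k}>1$.

*Proof.* First suppose that the floor equals $\bar\delta$ from some iteration $K$ on. Since $R\le L\le\bar\delta$, the first trial after any nonzero step is then $\bar\delta$.

Use (6) with two free variables $u_1,u_2$, the equalities $s_iu_i=0$, and
$$G_0=\frac{\bar\delta}c\begin{pmatrix}1&\zeta\\\zeta&1\end{pmatrix},\qquad0<\zeta<1,\quad1+\zeta<\min\{\tau,cL/\bar\delta\}.$$
Take $s_i$ from Lemma 3.3, with $N$ so large that $W^TW\prec G_0$ and $s_i^2<\delta_{\min}$. The direction of a trial step $d$ does not depend on the weight. The accepted weight is $\tau\bar\delta$ if $d_1d_2>0$ and $\bar\delta$ if $d_1d_2<0$.

By the equality version of (7),
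$$\mu_i^{k+1}=(1-s_i^2/\delta_k)\,p_i^k,\qquad p_i^k=2\mu_i^k-\mu_i^{k-1},$$
and $d_i^k$ has the sign of $\mu_i^{k+1}$. Prescribe
$$\mu_i^K=\xi_0^{(i)},\qquad\beta s_iu_i^K=\xi_{-1}^{(i)}-\xi_0^{(i)}.\tag{14}$$
The product $\xi_l^{(1)}\xi_l^{(2)}$ is positive when $D_l=\tau\bar\delta$ and negative when $D_l=\bar\delta$. Induction therefore gives $\delta_{K+l-1}=D_l$ and $\mu_i^{K+l}=\xi_l^{(i)}$ for $l\ge1$. Hence $|\mu_1^{K+2Nj}|$ grows like $\nu_1^j$.

It remains to reach this situation from Step 0. Choose $0<r^-<\delta_{\min}/c$ and $r^+\in(\bar\delta/c,L)$, with $cr^+$ different from all numbers $\tau^i\ell_j$. Let successive iterations receive the answers $r^-,r^-,r^+$, repeated periodically. Each $r^+$ causes a rise, so the floor reaches $\bar\delta$ by some iteration $K$. This fixes $\delta_0,\dots,\delta_{K-1}$. Each update of $(u_i,\mu_i)$ is linear with determinant $1-s_i^2/\delta_k\ne0$. We can thus choose initial values that lead to (14).

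To produce these answers, add variables $z_0,\dots,z_{K-1}\ge0$ with positive linear costs $\pi_i$. Give them zero columns in $W$ and diagonal entries $\sigma_i$ in $G$, and start them at
$$z_i^0=\pi_i\sum_{k\le i}\frac1{\beta\delta_k}.$$
Then $z_i$ reaches zero in iteration $i$ and stays there. In every trial of that iteration it moves by $\pi_i/(\beta\delta_i)$, while the other displacements do not depend on $\pi_0,\dots,\pi_i$.

For $i=K-1,\dots,0$ in turn, take $\pi_i$ large and choose $\sigma_i$ so that the accepted step of iteration $i$ has exactly the prescribed quotient. As $\pi_i\to\infty$, both $\sigma_i$ and the quotients of the other trials tend to that value. Thus $\sigma_i\in(0,L)$. All rejections persist, since they were strict.

Finally, add a variable fixed at zero with diagonal entry $L$ in $G$. The resulting problem has $\|B^TB\|=L$, and its only saddle point is the origin. ∎

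## 4 Numerical values of the bounds

The experiments in [1] use $\tau=c=\eta=1.1$ and $\kappa=20$. Table 1 evaluates (12), with outward rounding. It does not report runs of the algorithm.

**Table 1.** Bounds on $\log_{10}\mathcal A$ for $\tau=c=1.1$ and $\bar\delta>cL$.

| $\kappa$ | $\eta$ | Lower bound | Upper bound |
|---|---|---|---|
| 20 | 1.1 | 11.1 | 12.0 |
| 20 | 2 | 1.7 | 2.0 |
| 100 | 1.1 | 25.5 | 26.8 |
| 100 | 2 | 3.8 | 4.2 |

With the parameters of [1] and a repaired cap, the best constant in (5) lies between $10^{11}$ and $10^{12}$. For a constant weight $\delta>L$ it is at most $2$.

These are worst-case values. The problems of Theorem 3.1 are badly scaled and their runs are very long, so they do not contradict the good Lasso results in [1]. Those experiments take $\theta_1(x)=\frac12\|x-b\|^2$, a constraint $x=My$, and $\beta=1$. In that case (2) halves $\lambda^k-(My^k-b)$ at every iteration. The method is then a proximal gradient method up to a geometrically vanishing error, and the multiplier cannot store energy as it does above.

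## 5 Conclusion

The growth allowed by the quasi-Fejér estimate occurs on linear programs, even when the weights are chosen by feedback from Rayleigh quotients. Algorithm 1 converges if its cap exceeds $cL$ and can diverge if its cap lies in $[L,cL)$. In the convergent case its overshoot is $\kappa^{\frac14\log_\eta\kappa+O(1)}$. A Rayleigh rule that forgets its past has finite overshoot only if its limiting step ratio is independent of the observed curvature.

We have not settled the boundary case $\bar\delta=cL$. Rules that also observe residual norms or objective values lie outside Theorem 3.1.
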